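# Depth-induced NTK: A Sharp Threshold for Gaussian Limits and the Stable Laws Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Liang, Zhang and Fan introduced a neural tangent kernel for shortcut networks of fixed width. They stated that it has a Gaussian limit as the number $K$ of shortcuts grows, provided every layer is a strict contraction. That hypothesis excludes Gaussian initialization. We prove a central limit theorem that asks for contraction only in the fourth moment, and we show that the exponent four cannot be lowered. For ReLU networks of width $n$ with Gaussian biases and Gaussian weights of variance $\sigma^2$, the kernel is asymptotically Gaussian if and only if $\sigma^2\le 2/\sqrt{n(n+5)}$. An explicit criterion also holds for Leaky ReLU. At the threshold, the fluctuations gain a factor $\log^{3/2}K$. Above it, as long as the mean gain of a layer is below one, the limit is a stable law whose scale carries a factor $\log K$. In particular, under He initialization the kernel grows like $\log^2K$ and has $1$-stable fluctuations.

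**Keywords:** deep neural kernels; infinite depth; central limit theorem; stable laws; phase transition

## 1 Introduction

Neural kernels describe a large random network through inner products of its features or gradients. The best known is the neural tangent kernel (NTK), whose classical limit is taken in the width [10]. A second line of work fixes the width and increases the depth. Zhang, Wang and Fan [15] studied the output of a network in which every $\hbar$-th layer has a shortcut to the output. Tian et al. [14] defined a tangent kernel $\mathrm{NTK}_{(d)}$ for the same architecture. Their main theorem states that it converges to a Gaussian distribution when the weights are *stable-pertinent*, a spectral bound that makes every layer a contraction.

Two issues remain. (1) Gaussian weights of any positive variance almost surely violate this bound in some layer of an infinitely deep network, so the theorem does not apply to the usual initializations. (2) The argument in [14] contains two steps that are labelled there as conjectures, and it identifies neither the centering nor the variance.

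In this paper, we prove the Gaussian limit under a much weaker contraction condition and determine exactly when it holds for rectifier networks. The answer depends on the random factor $A$ by which one layer stretches a vector, through the root $\alpha$ of $\mathbb EA^\alpha=1$. Table 1 lists the regimes.

| Setting | Fluctuations of $\mathrm{NTK}_{(d)}$ | Limit | Result |
|---|---|---|---|
| Stable-pertinent weights | not specified | Gaussian (stated) | [14, Theorem 1] |
| Regular, $4$-contractive | $K^{-1/2}$ | Gaussian | Theorem 1 |
| Rectifier, $\alpha>4$ | $K^{-1/2}$ | Gaussian | Theorem 3 |
| Rectifier, $\alpha=4$ | $K^{-1/2}\log^{3/2}K$ | Gaussian | Theorem 3 |
| Rectifier, $1<\alpha<4$ | $K^{2/\alpha-1}\log K$ | $(\alpha/2)$-stable | Theorem 3 |
| Rectifier, $\mathbb EA\ge1$ | not determined | not Gaussian under any scaling | Theorem 2 |

*Table 1: Limits of the depth-induced NTK.*

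The contributions are as follows.

- **Gaussian limit.** Theorem 1 covers general activations, general weight laws and every $\hbar\ge1$. It gives a criterion for positive variance, and a Berry–Esseen rate $K^{-1/2}$ in the smooth stable-pertinent case.
- **Sharp threshold.** Theorem 2 is a necessary and sufficient condition for a Gaussian limit, valid at every width and every weight variance.
- **Limit laws at and beyond the threshold.** Theorem 3 identifies the laws, scales and constants, including those for He initialization [8].

Earlier results at fixed width mostly concern the forward pass. Gürbüzbalaban and Hu [5] computed moments of the gain and found heavy-tailed outputs for linear networks with additive noise. Kogler, Schwarz and Kittle [12] proved limit theorems for the logarithm of the activation norm. Hanin and Nica [7] estimated the first two moments of the ordinary ReLU NTK at finite depth and width, and we use their sign symmetrization [6]. Stable limits for sums along an affine recursion are classical [2], but the summands here couple the forward and backward passes, which changes the scale. The closest precedent for our logarithmic factor is the tail theorem of Damek and Zienkiewicz [3] for $2\times2$ triangular recursions. From it we borrow the idea of changing measure on a window of logarithmic length.

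Section 2 fixes the setting, Section 3 presents the results, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, and $\mathbf 1$ for the all-ones vector. Convergence in law is denoted by $\Rightarrow$. The constants $C<\infty$ and $\rho\in(0,1)$ may change from line to line and never depend on the depth.

### 2.2 Shortcut-related Architecture and Its Kernel

Let $\phi$ be $C_\phi$-Lipschitz. Let $\dot\phi$ be a Borel function, bounded by $C_\phi$, that equals $\phi'$ wherever the derivative exists. For $x\in\mathbb R^d$, put
$$z^0=x,\qquad z^l=\phi(W^lz^{l-1}+b^l)\in\mathbb R^n,\qquad f(x)=M_z^{-1/2}\sum_{\kappa=0}^K\mathbf 1^\top z^{\kappa\hbar},$$
where $M_z=d+nK$. Our $W^l$ is the scaled matrix $\hat{\mathbf W}^l$ of [14]. The biases may be zero, as in the theorems of [14], or random, as in its experiments. The layers $(W^l,b^l)$ are independent, have all moments, and are identically distributed for $l\ge2$. The first $l$ layers generate the $\sigma$-field $\mathcal F_l$.

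Put $D^l=\operatorname{diag}\dot\phi(W^lz^{l-1}+b^l)$ and $J_{l,m}=D^mW^m\cdots D^{l+1}W^{l+1}$, with $J_{l,l}=I$. Let $\mathcal R=\{\hbar,2\hbar,\dots\}$ and $\mathcal I=\mathcal R-1$. In its expanded form, the kernel of [14, Theorem 1] is $\mathrm{NTK}_{(d)}=T_K/M_z$, where
$$T_K(x,x')=\sum_{l\in\mathcal I,\ l<K\hbar}\langle z^l(x),z^l(x')\rangle\,\langle\Delta_l(x),\Delta_l(x')\rangle,\qquad \Delta_l=\sum_{m\in\mathcal R,\ l<m\le K\hbar}J_{l,m}^\top\mathbf 1. \tag{1}$$
All output coordinates in [14] coincide, so one output suffices.

For $l\ge1$, let $\Phi_{l,m}(z)$ and $J_{l,m}(z)$ denote $z^m$ and $J_{l,m}$ when $z^l=z$.

**Definition 1.** The network is **$p$-contractive** if $\sup_z\mathbb E\|J_{l,m}(z)\|^p\le C\rho^{m-l}$ for $1\le l\le m$.

The stable-pertinent condition of [14] is $C_\phi\|W^l\|\le\epsilon<1$ for all $l$. It implies $p$-contractivity for every $p$.

**Definition 2.** The network is **regular** if, for some $\theta\in(0,1]$, a layer $(W,b)$ with index $l\ge2$ satisfies
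$$\mathbb E\|\dot\phi(Wz+b)-\dot\phi(Wz'+b)\|\le C\|z-z'\|^\theta\quad\text{for all }z,z'.$$

This holds whenever $\dot\phi$ is Hölder, as for Sigmoid, Tanh and GELU. It also holds when $\dot\phi$ has bounded variation, as for ReLU and Leaky ReLU, and the biases are independent of the weights with bounded marginal densities. Indeed, in that case $\int|\dot\phi(t+h)-\dot\phi(t)|\,dt\le C|h|$.

### 2.3 Gaussian Rectifier Networks

A **Gaussian rectifier network** has $\phi(t)=\max(t,at)$ with $a\in[0,1]$. Its weights are $\mathcal N(0,\sigma^2)$ and its biases are $\mathcal N(0,\beta^2)$, all independent, with $\sigma,\beta>0$. Such a network is regular.

For i.i.d. standard Gaussian vectors $g_l\in\mathbb R^n$, define
$$A_l=\sigma\|\phi(g_l)\|,\qquad u_l=\frac{\phi(g_l)}{\|\phi(g_l)\|},\qquad \Pi_{l,m}=A_{l+1}\cdots A_m,\qquad\lambda(q)=\mathbb EA_1^q .$$
If $\phi(g_l)=0$, let $u_l$ be a fixed unit vector. The function $\lambda$ is strictly convex and unbounded, with $\lambda(0+)\le1$. So if $\lambda(1)<1$, there is a unique $\alpha>1$ with $\lambda(\alpha)=1$, and $\lambda<1$ on $(0,\alpha)$. In that case we set
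$$\nu=\frac\alpha2,\qquad\mu=\lambda'(\alpha)>0,\qquad s_\infty^2=\sum_{j\ge0}\Pi_{0,j}^2,\qquad Y_l=\sum_{m\in\mathcal R,\ m>l}\Pi_{l,m}\mathbf 1^\top u_m,$$
$$c_0=\frac{n+\alpha-2}{(\alpha-1)\mu\hbar},\qquad c_1=\mathbb E\big[s_\infty^\alpha-(s_\infty^2-1)^\nu\big],\qquad c_2=\mathbb E\big[|Y_0|^\alpha-|\Pi_{0,\hbar}Y_\hbar|^\alpha\big],$$
$$c_*=\frac{c_1c_2}{\alpha\mu}\Big(\frac{\beta^2c_0}{2\sigma^2}\Big)^\nu. \tag{2}$$
These constants are finite and positive (Appendix B).

For $0<\nu<2$, let $S_\nu$ be the totally skewed stable variable with
$$\log\mathbb Ee^{i\theta S_\nu}=\int_0^\infty\big(e^{i\theta y}-1-i\theta h_\nu(y)\big)\,\nu y^{-\nu-1}dy, \tag{3}$$
where $h_\nu(y)$ equals $0$, $y\wedge1$ or $y$ according as $\nu<1$, $\nu=1$ or $\nu>1$.

### 2.4 Results Used from the Literature

Besides the ergodic theorem and the central limit theorem for stationary finitely dependent sequences, we use the following facts.

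**(F1)** Kesten–Goldie [4, Theorem 4.1]. Let $M\ge0$ satisfy $\mathbb EM^\kappa=1$ and $\mathbb EM^\kappa\log^+M<\infty$, with $\log M$ nonarithmetic given $M>0$. Let $\mathbb E|Q|^\kappa<\infty$. If $R$ is independent of $(M,Q)$ and has the law of $Q+MR$, then
$$y^\kappa\,\mathbb P(|R|>y)\to\frac{\mathbb E[|Q+MR|^\kappa-|MR|^\kappa]}{\kappa\,\mathbb EM^\kappa\log M}<\infty.$$
The limit is positive unless $Q=(1-M)c$ almost surely for some constant $c$.

**(F2)** Breiman's lemma (see [2]). If $\mathbb P(R>y)\sim cy^{-\kappa}$ and $M\ge0$ is independent of $R$ with all moments, then $y^\kappa\mathbb P(MR>y)\to c\,\mathbb EM^\kappa$.

**(F3)** Jirak [11, Theorem 2.2]. Let $X_j=F(\varepsilon_j,\varepsilon_{j-1},\dots)\in L^3$ with i.i.d. $\varepsilon_j$ and $\sum_{j\in\mathbb Z}\operatorname{Cov}(X_0,X_j)>0$. Suppose that resampling $\varepsilon_{j-h}$ changes $X_j$ by at most $C\rho^h$ in $L^3$. Then the standardized sum of $X_1,\dots,X_K$ is within $CK^{-1/2}$ of $\mathcal N(0,1)$ in Kolmogorov distance.

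**(F4)** von Bahr–Esseen [1]. Independent centered variables satisfy $\mathbb E|\sum X_j|^q\le2\sum\mathbb E|X_j|^q$ for $1\le q\le2$.

**(F5)** Triangular arrays [9]. Let $\Sigma_K$ be a sum of $n_K\to\infty$ independent copies of $X_K$.

- Suppose $X_K\ge0$, $n_K\mathbb P(X_K>y)\to y^{-\nu}$ for all $y>0$, and $\lim_{y\to0}\limsup_Kn_K\mathbb E[X_K^2;X_K\le y]=0$. Then $\Sigma_K-n_K\mathbb E[X_K\wedge1]$ converges to the law (3) with $y\wedge1$ in place of $h_\nu$.
- Suppose $\mathbb EX_K=0$, $n_K\mathbb P(|X_K|>y)\to0$ for all $y>0$, $n_K\mathbb E(|X_K|-1)_+\to0$, and $n_K\mathbb E[X_K^2\wedge1]\to c$. Then $\Sigma_K\Rightarrow\mathcal N(0,c)$.

## 3 Main Results

Throughout, $n\ge1$ and $\hbar\ge1$ are arbitrary and fixed, and $K\to\infty$.

### 3.1 Gaussian Limit of the Depth-induced NTK

**Theorem 1 (Gaussian Limit under Moment Contraction).** *For a regular, $4$-contractive network, there are constants $\mathfrak m,\varsigma\ge0$ with the following properties.*

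1. *Jointly over any finite set of input pairs, and with one common $Z\sim\mathcal N(0,1)$,*
$$\frac{T_K(x,x')-\mathfrak mK}{\sqrt K}\Rightarrow\varsigma Z,\qquad\text{equivalently}\qquad\sqrt K\Big(\mathrm{NTK}_{(d)}(x,x')-\frac{\mathfrak m}n\Big)\Rightarrow\frac\varsigma nZ .$$
2. *We have $\varsigma>0$ if both of the following hold:*
   - *(a) for some $B$ and all $\epsilon>0$, $\mathbb P(\|W^2\|\le\epsilon,\ \|b^2\|\le B)>0$;*
   - *(b) along the trajectory with $z^1=0$, $\liminf_l\mathbb E\big[\|z^l\|^2\|J_{l,l+1}^\top\mathbf 1\|^2\big]>0$.*
3. *Suppose the weights are stable-pertinent, the biases are bounded, $\dot\phi$ is Hölder, and $\varsigma>0$. Then $(T_K(x,x')-\mathfrak mK)/(\varsigma\sqrt K)$ is within $CK^{-1/2}$ of $\mathcal N(0,1)$ in Kolmogorov distance.*

The idea is to expand the kernel over intervals of layers, so that disjoint intervals give exactly independent terms. Take a two-sided i.i.d. sequence of layers that agrees with the network for $l\ge2$. For $i<j$, let $T[i,j]$ be the quantity (1) for the network made of layers $i\hbar+1,\dots,j\hbar$, with both inputs zero. Put $T[i,j]=0$ for $j\le i$. Define
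$$\xi[i,j]=T[i,j]-T[i+1,j]-T[i,j-1]+T[i+1,j-1],$$
so that
$$T[0,K]=\sum_{0\le i<j\le K}\xi[i,j]. \tag{4}$$
The term $\xi[i,j]$ depends only on layers $i\hbar+1,\dots,j\hbar$. We call $j-i$ its length.

**Lemma 1.** *Let the network be regular and $p$-contractive, with $p\ge1$. Then $\mathbb E|\xi[0,h]|^{p/2}\le C\rho^h$, and $T_K(x,x')-T[0,K]$ converges almost surely and in $L^{p/2}$. Under the hypotheses of Theorem 1(3), $|\xi[0,h]|\le C\rho^h$ and $|T_K(x,x')-T[0,K]|\le C$.*

The proof is in Appendix A. When $p\ge2$, the lemma gives
$$\mathbb ET[0,K]=\mathfrak mK+O(1),\qquad\mathfrak m:=\sum_{h\ge1}\mathbb E\xi[0,h]. \tag{5}$$

**Finishing the Proof of Theorem 1.** Put $X_j=\sum_{i<j}\xi[i,j]$. This stationary sequence has mean $\mathfrak m$ and geometrically decaying covariances. Hence $\operatorname{Var}\sum_{j=1}^KX_j=\varsigma^2K+O(1)$ for some $\varsigma\ge0$. By Lemma 1, $T_K(x,x')-\sum_{j=1}^KX_j$ is bounded in $L^2$.

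Keeping only the terms of length at most $h$ makes $(X_j)$ finitely dependent, so the central limit theorem applies to the truncated sequence. After centering, the discarded part of $K^{-1/2}\sum_{j=1}^KX_j$ has $L^2$ norm at most $C\sum_{h'>h}\sqrt{h'}\rho^{h'}$. Letting $h\to\infty$ proves (1).

Under the hypotheses of (3), fact (F3) applies to $(X_j)$, and $T_K(x,x')-\sum_{j=1}^KX_j$ is bounded by a constant. This proves (3). Part (2) is proved in Appendix A. $\blacksquare$

**Discussions on Theorem 1.** Some nondegeneracy condition is necessary. With $\phi(0)=0$, zero biases and stable-pertinent weights, $z^l$ decays geometrically and $T_K$ stays bounded. The conclusion of (1) then holds trivially with $\mathfrak m=\varsigma=0$, without regularity. For instance, take ReLU, zero biases, and Gaussian weights conditioned to be stable-pertinent. For $x\ne0$, the first layer is entirely inactive with probability $2^{-n}$. Thus $T_K(x,x)$ has an atom of at least that mass, and no rescaling has a nondegenerate Gaussian limit. In this case [14, Theorem 1] can hold only in the degenerate sense.

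Lemma 1 also shows that the limit forgets the inputs. On a fixed data set, all but one eigenvalue of the Gram matrix of $\mathrm{NTK}_{(d)}$ are almost surely $O(1/K)$.

### 3.2 Sharp Threshold and Non-Gaussian Limits

**Theorem 2 (Sharp Threshold).** *Consider a Gaussian rectifier network and any input $x$. There exist constants $\gamma_K$ and $v_K>0$ with $(T_K(x,x)-\gamma_K)/v_K\Rightarrow\mathcal N(0,1)$ if and only if*
$$\lambda(4)=\frac{\sigma^4}4\Big[6n(1+a^4)+n(n-1)(1+a^2)^2\Big]\le1 .$$
*For ReLU, the condition reads $\sigma^2\le2/\sqrt{n(n+5)}$.*

**Theorem 3 (Limit Laws).** *Consider a Gaussian rectifier network with $\lambda(1)<1$. The following limits hold jointly over any finite set of input pairs, with one common limit variable. For $\alpha>2$, the constant $\mathfrak m$ is given by (5).*

1. *If $\alpha>4$, then $(T_K(x,x')-\mathfrak mK)/\sqrt K\Rightarrow\mathcal N(0,\varsigma^2)$ with $\varsigma>0$.*
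2. *If $\alpha=4$, then $(T_K(x,x')-\mathfrak mK)/\sqrt{K\log^3K}\Rightarrow\mathcal N(0,c_*/12)$.*
3. *If $1<\alpha<4$, then*
$$\frac{T_K(x,x')-\gamma_K}{\nu^{-1}(c_*K)^{1/\nu}\log K}\Rightarrow S_\nu .$$
*Here $\gamma_K=\mathfrak mK$ if $\alpha>2$, and $\gamma_K=0$ if $\alpha<2$. If $\alpha=2$, then $\gamma_K$ is a deterministic sequence with $\gamma_K\sim\frac12c_*K\log^2K$.*

He initialization is $\sigma^2=2/((1+a^2)n)$, which is exactly the case $\alpha=2$. There $c_1=1$, and we obtain the following.

**Corollary 1.** *Under He initialization with Gaussian biases, $\mathrm{NTK}_{(d)}(x,x')$ has $1$-stable fluctuations of order $\log K$, and*
$$\frac{\mathrm{NTK}_{(d)}(x,x')}{\log^2K}\to\frac{\beta^2c_2}{8\sigma^2\mu^2\hbar}\quad\text{in probability.}$$

The proofs use three lemmas about Gaussian rectifier networks. The first rests on the sign symmetry used in [6].

**Lemma 2.** *Let $l\ge1$ and let $v$ be an $\mathcal F_l$-measurable unit vector. Given $\mathcal F_l$, the norm $\|J_{l,m}v\|$ has the law of $\Pi_{l,m}$. Hence, for $q>0$,*
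$$\lambda(q)^{m-l}\le\mathbb E[\|J_{l,m}\|^q\mid\mathcal F_l]\le C_q\lambda(q)^{m-l}.$$
*If $\lambda(1)<1$, then also $\mathbb E\,T[0,h]^\nu\le Ch^{3\alpha}$.*

*Proof.* Negating a row $(w,b)$ of a layer reverses the sign of $w^\top z+b$ and preserves $|w^\top v|$. So that sign is a fair coin independent of $|w^\top v|$, and $\|DWv\|$ has the law of $A_1$. Iteration gives the first claim. The moment bounds follow from $\|J\|\le\sum_i\|Je_i\|$.

With zero input, $z^l=\sum_{j\le l}J_{j,l}D^jb^j$, so $\|z^l\|_\alpha\le Cl$. Finally, $\sqrt{T[0,h]}\le\sqrt n\sum_{l<m\le h\hbar}\|z^l\|\|J_{l,m}\|$, which has $L^\alpha$ norm at most $Ch^3$. $\blacksquare$

**Lemma 3.** *If $\lambda(1)<1$, there is $\epsilon_0\in(0,1)$ such that, as $t\to\infty$ and uniformly over $(\log t)^2\le N\le t^{\epsilon_0}$,*
$$\mathbb P(T[0,N]>t)=(c_*+o(1))\,N\Big(\frac{\log t}t\Big)^\nu .$$

Lemma 3 is the main estimate, and Appendix B proves it. A large kernel value comes from one excursion of $\|z^l\|$ to a height $H$. The climb takes about $\mu^{-1}\log H$ layers, during which the forward signal grows at the same rate as the backward signal shrinks. Every shortcut layer on the climb therefore contributes an amount of order $H^2$, for a total of order $H^2\log H$.

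**Lemma 4.** *If $\lambda(1)\ge1$, there are no constants $\gamma_K>0$ such that $T_K(x,x)/\gamma_K\to1$ in probability.*

Lemma 4 is proved in Appendix C.

**Finishing the Proof of Theorem 3.** Let $\alpha>4$. The network is $4$-contractive by Lemma 2, and condition (a) of Theorem 1 is clear. For (b), $\|z^l\|$ stochastically dominates $\beta\|\phi(g_1)\|$. Given $\mathcal F_l$, we have $\|D^{l+1}\mathbf 1\|\ge1$ with probability at least $1/2$, and the least singular value of $W^{l+1}$ exceeds a fixed positive constant with probability $3/4$. So (b) holds, and part (1) follows.

Now let $1<\alpha\le4$, and let $v_K$ be the scale in the statement. Note that $K^{1/\nu}=o(v_K)$. By Lemma 1 with $p=1$, it suffices to treat $T[0,K]$. Put $q=1$ if $\nu>1$, and $q=1/2$ otherwise. Lemmas 1 and 2 give
$$\mathbb E|\xi[0,h]|^q\le C\rho^h,\qquad\mathbb E|\xi[0,h]|^\nu\le Ch^{12}. \tag{6}$$

*Step 1. Independent blocks.* Let $N=\lceil\log^{16}K\rceil$, $n_K=\lfloor K/N\rfloor$ and $\zeta_u=T[(u-1)N,uN]$. The $\zeta_u$ are i.i.d. By (4), $T[0,K]-\sum_{u=1}^{n_K}\zeta_u$ consists of one incomplete block and the terms $\xi[i,j]$ with $i<uN<j$ for some $u$. The incomplete block has $\nu$-th moment at most $CN^{12}$.

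For large $C_1$, the straddling terms longer than $C_1\log K$ have a sum that tends to zero in $L^q$. The shorter terms around the point $uN$ sum to a variable with $\nu$-th moment at most $C\log^{16}K$. These variables are independent for different $u$. Apply (F4) if $\nu>1$, and subadditivity of $|\cdot|^\nu$ otherwise. This gives
$$T[0,K]=\sum_{u=1}^{n_K}\zeta_u+O_{\mathbb P}(K^{1/\nu}), \tag{7}$$
where, if $\nu>1$, both $T[0,K]$ and the $\zeta_u$ are centered at their means.

*Step 2. Small and very large values of a block.* Write $\zeta=\zeta_1$ and $t_*=N^{1/\epsilon_0}$. Lemma 3 gives the tail of $\zeta$ on $[t_*,e^{\sqrt N}]$. Beyond that range we use $\mathbb P(\zeta>t)\le CN^{12}t^{-\nu}$. Below it, we claim that
$$\mathbb E[\zeta\wedge t_*]\le N(\log N)^C\ \text{ if }\nu=1,\qquad\mathbb E[(\zeta-\mathbb E\zeta)^2\wedge t_*^2]\le N(\log N)^C\ \text{ if }\nu=2. \tag{8}$$
To see this, split the expansion of $\zeta$ at length $C_2\log N$. For large $C_2$, the long part has $q$-th moment at most $1/t_*$, so it contributes $O(1)$ to (8). Group the short terms by their right endpoint. This gives $N$ variables with dependence range $O(\log N)$ and $\nu$-th moments at most $(\log N)^C$, which proves (8).

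*Step 3. The case $\nu<2$.* Lemma 3 gives
$$n_K\mathbb P(\zeta>yv_K)\to y^{-\nu},\qquad\limsup_Kn_Kv_K^{-2}\,\mathbb E[\zeta^2;\zeta\le yv_K]\le Cy^{2-\nu}.$$
So (F5) applies to $\zeta/v_K$, and it remains to identify the centering by integrating the tail.

- If $\nu<1$, then $n_K\mathbb E[\zeta\wedge v_K]/v_K\to1/(1-\nu)$.
- If $\nu>1$, then $n_K\mathbb E(\zeta-v_K)_+/v_K\to1/(\nu-1)$.

These are exactly the shifts that replace $y\wedge1$ by $h_\nu(y)$ in (3). If $\nu=1$, take $\gamma_K=n_K\mathbb E[\zeta\wedge v_K]$. By (8),
$$\gamma_K\sim c_*K\int_{t_*}^{v_K}\frac{\log t}t\,dt\sim\frac{c_*}2K\log^2K .$$
Together with (5) and (7), this proves part (3).

*Step 4. The case $\nu=2$.* Put $\bar\zeta=\zeta-\mathbb E\zeta$, and note that $\mathbb E\zeta=O(N)=o(t_*)$. For fixed $y$, both $n_K\mathbb P(|\bar\zeta|>yv_K)$ and $n_K\mathbb E(|\bar\zeta|-v_K)_+/v_K$ are $O(1/\log K)$. By (8) and Lemma 3,
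$$n_K\mathbb E[\bar\zeta^2\wedge v_K^2]\sim2c_*K\int_{t_*}^{v_K}\frac{\log^2t}t\,dt\sim\frac{c_*}{12}K\log^3K .$$
Now (F5), (5) and (7) prove part (2). $\blacksquare$

**Finishing the Proof of Theorem 2.** For a standard normal $Z$, we have $\mathbb E\phi(Z)^2=(1+a^2)/2$ and $\mathbb E\phi(Z)^4=3(1+a^4)/2$. This gives the formula for $\lambda(4)$.

If $\lambda(4)\le1$, then $\alpha\ge4$ and Theorem 3 gives a nondegenerate Gaussian limit. If $\lambda(1)<1<\lambda(4)$, then Theorem 3(3) and the convergence of types theorem exclude one.

Finally, let $\lambda(1)\ge1$. Since $T_K(x,x)\ge0$, a Gaussian limit would force $\gamma_K/v_K\to\infty$. Then $T_K(x,x)/\gamma_K\to1$ in probability, contradicting Lemma 4. $\blacksquare$

**Discussions on Theorems 2 and 3.** By Lemma 2, a Gaussian rectifier network is $p$-contractive exactly when $\lambda(p)<1$. So for every $p<4$ there are regular $p$-contractive networks with no Gaussian limit, and the exponent in Theorem 1 is optimal. The threshold does not involve $\hbar$. No fixed spacing of the shortcuts, however large, restores the Gaussian limit.

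## 4 Conclusions and Prospects

For regular networks, contraction in the fourth moment suffices for a Gaussian limit of the depth-induced NTK. For Gaussian rectifier networks, the Gaussian regime is exactly $\lambda(4)\le1$, and He initialization lies outside it at every width.

Two questions remain. When $\lambda(1)\ge1$, we exclude a Gaussian limit but do not identify the true one. The pole of $c_0$ at $\alpha=1$ suggests that the power of the logarithm changes there. Our results also concern initialization only, and the effect of the heavy tails on training is open.

# Appendix

## A Full Proof of Theorem 1

### A.1 Proof of Lemma 1

**Step 1. Moments.** This step follows the moment-contraction method for iterated random functions [16]. The numbers $\psi_j(q)=\sup_z\mathbb E\|J_{1,1+j}(z)\|^q$ are finite and submultiplicative in $j$. Choose $j$ with $\psi_j(p)<1$. For small $\epsilon$, Hölder's inequality gives
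$$\psi_j(p+\epsilon)\le\psi_j(p)^{1-\epsilon}\psi_j(p+1)^\epsilon<1 .$$
So the network is $p'$-contractive for some $p'>p$.

The chain rule holds almost everywhere along each segment, because a Lipschitz function of one variable has derivative zero almost everywhere on the preimage of a null set. Minkowski's inequality then gives
$$\|\Phi_{l,m}(z)-\Phi_{l,m}(z')\|_{p'}\le C\rho^{m-l}\|z-z'\|. \tag{9}$$
Apply (9) to each term of
$$z^m=\Phi_{1,m}(z^1)-\Phi_{1,m}(0)+\sum_{j=2}^m\big[\Phi_{j,m}(\phi(b^j))-\Phi_{j,m}(0)\big].$$
We obtain $\sup_m\|z^m\|_{p'}<\infty$. For $k\le\kappa$, put $V_{k\kappa}=z^{k\hbar-1}\otimes J_{k\hbar-1,\kappa\hbar}^\top\mathbf 1$. Then
$$\|V_{k\kappa}\|_p\le C\rho^{\kappa-k},\qquad T_K(x,x')=\sum_{k=1}^K\Big\langle\sum_{\kappa=k}^KV_{k\kappa}(x),\sum_{\kappa=k}^KV_{k\kappa}(x')\Big\rangle. \tag{10}$$

**Step 2. Forgetting the input.** Mark with a tilde the trajectory restarted from $\tilde z^\hbar=0$, and set $\tilde V_{1\kappa}=0$. By (9), $\|z^j-\tilde z^j\|_{p'}\le C\rho^j$. Regularity gives $\mathbb E\|D^j-\tilde D^j\|\le C\rho^j$. Since $\dot\phi$ is bounded, $D^j-\tilde D^j$ decays geometrically in every $L^q$ with $q<\infty$.

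For $l=k\hbar-1$ with $k\ge2$, write
$$J_{l,m}-\tilde J_{l,m}=\sum_{j=l+1}^mJ_{j,m}(D^j-\tilde D^j)W^j\tilde J_{l,j-1}.$$
Remove the factor $J_{j,m}$ by conditioning on $\mathcal F_j$. The product $\|\tilde z^l\|\|W^j\|\|\tilde J_{l,j-1}\|$ is bounded in $L^{p'}$, so Hölder's inequality yields $\|V_{k\kappa}-\tilde V_{k\kappa}\|_p\le C\rho^k$. Take the geometric mean with the bound in (10) and enlarge $\rho$ to get
$$\|V_{k\kappa}-\tilde V_{k\kappa}\|_p\le C\rho^\kappa. \tag{11}$$
For $k=1$, this follows directly from (10).

**Step 3. Conclusion.** The increment $T_K-T_{K-1}$ is a sum of at most $2K^2$ terms $\langle V_{k\kappa}(x),V_{k\kappa'}(x')\rangle$ with $\max(\kappa,\kappa')=K$. The same terms with tildes sum to $T[1,K]-T[1,K-1]$.

By (10), (11) and Cauchy–Schwarz, corresponding terms differ by at most $C\rho^K$ in $\|\cdot\|_{p/2}$. So the increments of $T_K(x,x')-T[1,K]$ have $(p/2)$-th moments at most $C\rho^K$. Applied to the network defining $T[0,K]$, the same argument bounds the increments of $T[0,K]-T[1,K]$, which are the $\xi[0,K]$. Both claims follow.

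Under the hypotheses of Theorem 1(3), we have $\|D^j-\tilde D^j\|\le C\|z^{j-1}-\tilde z^{j-1}\|^\theta$ pointwise, and all the estimates above hold in $L^\infty$. $\blacksquare$

### A.2 Positivity of the Variance

We work with $T[0,K]$. Call a layer *small* if $\|W\|\le\epsilon$ and $\|b\|\le B$, where $C_\phi\epsilon\le1/2$. Condition a stretch of consecutive layers to be small. The layers remain independent, and each Jacobian splits into at most two unconditioned factors and one contracting factor. So (9) and (10) persist, with constants independent of $\epsilon$ and of the stretch. The bound in (10) gains a factor $\epsilon$ whenever the Jacobian contains a small layer.

First condition the single layer $k\hbar+1$ to be small. This leaves the law of $V_{kk}$ unchanged and gives $\|\sum_{\kappa>k}V_{k\kappa}\|_2\le C\epsilon$. Take $\epsilon$ small and use (a) and (b). For large $k$, the $k$-th summand of (10) then has mean bounded away from zero. Hence $\mathfrak m>0$.

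Next let $E$ be the event that layers $i\hbar+1,\dots,j\hbar$ are all small, where $j=i+h\le K$. Given $E$, the $k$-th summand of (10) behaves as follows.

- For $k\le i$, it differs in mean by at most $C\rho^{i-k}$ from the corresponding summand of $T[0,i]$.
- For $i<k\le j$, it has mean at most $C\epsilon^2$.
- For $k>j$, it differs in mean by at most $C\rho^{k-j}$ from the corresponding summand of $T[j,K]$. This is Step 2 with the restart at layer $j\hbar$.

Both $T[0,i]$ and $T[j,K]$ are independent of $E$. By (5),
$$\mathbb E\big[T[0,K]\mid E\big]-\mathbb ET[0,K]\le C+(C\epsilon^2-\mathfrak m)h .$$
Fix $\epsilon$ and $h$ so that the right side is at most $-1$. There are $\lfloor K/h\rfloor$ independent events of this form, all with the same probability $\pi>0$. Projecting $T[0,K]$ onto their centered indicators gives $\operatorname{Var}T[0,K]\ge\pi\lfloor K/h\rfloor$. Therefore $\varsigma>0$. $\blacksquare$

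## B Proof of Lemma 3

We use the network defining $T[0,N]$, continued to infinitely many layers, and its own filtration $\mathcal F_l$. Since $z^0=0$, multiplying all biases by $c>0$ multiplies $T[0,N]$ by $c^2$. We may therefore assume $\beta=\sigma$.

### B.1 The Forward Pass and a Bound on the Jacobians

Put $r_l=\|z^l\|$ and $s_l=(1+r_l^2)^{1/2}$. The vector $g_l=(W^lz^{l-1}+b^l)/(\sigma s_{l-1})$ is standard Gaussian and independent of $\mathcal F_{l-1}$. With the notation of Section 2.3, and $u_0$ a fixed unit vector, we have $z^l=r_lu_l$, $D^l=\operatorname{diag}\dot\phi(g_l)$, and
$$r_l=A_ls_{l-1},\qquad s_m^2=\Pi_{l,m}^2r_l^2+s_{l,m}^2,\qquad s_{l,m}^2:=\sum_{j=l}^m\Pi_{j,m}^2. \tag{12}$$
The variable $s_{l,m}$ is independent of $\mathcal F_l$ and has the law of $s_{m-l}$. The laws of $s_l$ increase stochastically to that of $s_\infty$. By (F1) applied to $s_\infty^2$,
$$\sup_l\mathbb P(s_l>y)\le Cy^{-\alpha}. \tag{13}$$
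Since $0<s_l^\alpha-r_l^\alpha\le\alpha s_l^{\alpha-1}$, these differences are uniformly integrable. Their means tend to $c_1\in(0,\infty)$.

Next, $Y_0=\Pi_{0,\hbar}\mathbf 1^\top u_\hbar+\Pi_{0,\hbar}Y_\hbar$. The degenerate case of (F1) does not occur. Indeed, small values of $\Pi_{0,\hbar}$ would force $c=0$, while $\Pi_{0,\hbar}\mathbf 1^\top u_\hbar$ is not almost surely zero. Hence $0<c_2<\infty$. For $0<l<\hbar$, the value $|Y_l|$ lies between $\Pi_{l,\hbar}(|Y_\hbar|\pm\sqrt n)$. So (F1) and (F2) give, for each residue of $l$ modulo $\hbar$,
$$\mathbb P(|Y_l|>y)\sim\frac{c_2}{\alpha\mu\hbar}\,y^{-\alpha}. \tag{14}$$

Fix $p$ with $\max(2,\alpha)<p<\alpha+1$, which is possible because $\alpha>1$. Define
$$\Gamma_{l,m}=r_l\|J_{l,m}\|,\qquad U_m^2=\sum_{l<m}\Gamma_{l,m}^2,\qquad Q_m=\sum_{l\in\mathcal I,\ l<m}r_l^2J_{l,m}J_{l,m}^\top .$$

**Lemma 5.** *For $H\ge2$, $\epsilon\in(0,1]$ and $l<m$, with $\rho_\epsilon\in(0,1)$,*
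$$\mathbb E[\Gamma_{l,m}^p;s_m\le H]\le H^{p-\alpha}\min\Big\{C,\ C_\epsilon\,\rho_\epsilon^{\,m-l-(1+\epsilon)\mu^{-1}\log H}\Big\}. \tag{15}$$
*Consequently, $\mathbb E[U_m^p;s_m\le H]\le CH^{p-\alpha}(\log H)^{p/2}$.*

*Proof.* Condition on $\mathcal F_l$. Realize the later layers as $W^j=S_j\tilde W^jS_{j-1}$ and $b^j=S_j\tilde b^j$. Here $S_l=I$, the later $S_j$ are independent uniform diagonal sign matrices, and the $(\tilde W^j,\tilde b^j)$ are independent Gaussian layers. Then $\tilde z^j=S_jz^j$ satisfies
$$\tilde z^j=D^j(\tilde W^j\tilde z^{j-1}+\tilde b^j).$$
Given all the tilded layers and the earlier signs, the diagonal entries of $D^j$ are independent and uniform on $\{a,1\}$. So the $D^j$ are i.i.d. and independent of the tilded layers.

Write $\tilde W=\tilde W^{l+1}$ and $P=D^m\tilde W^m\cdots\tilde W^{l+2}D^{l+1}$. Then $\|J_{l,m}\|\le\|P\|\|\tilde W\|$ and $\tilde z^m=P\tilde Wz^l+y$, where $(P,y)$ is independent of $\tilde W$.

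Project $\tilde z^m$ on a top left singular vector of $P$. Given $(P,y)$, the event $s_m\le H$ confines one orthonormal Gaussian coordinate of $\tilde W$ to an interval of length $2H/(r_l\|P\|)$. Integrating over $\tilde W$ gives
$$\mathbb E[\Gamma_{l,m}^p;s_m\le H]\le C\,\mathbb E\,\omega(r_l\|P\|),\qquad\omega(t)=\min(t^p,Ht^{p-1}).$$
Each column of $D^m\tilde W^m\cdots D^{l+2}\tilde W^{l+2}$ has a norm distributed as $\Pi_{l+1,m}$. So the right side is at most $C\,\mathbb E\,\omega(r_l\Pi_{l+1,m})$.

By (13) and $\lambda(\alpha)=1$, we have $\mathbb P(r_l\Pi_{l+1,m}>t)\le Ct^{-\alpha}$. Since $p-1<\alpha<p$, integration gives the first bound in (15).

For the second, choose $q\in[p-1,\alpha)$ so close to $\alpha$ that $\log\lambda(q)\le-(\alpha-q)\mu/(1+\epsilon)$. From $\omega(t)\le t^qH^{p-q}$ we get the bound $C_qH^{p-q}\lambda(q)^{m-l}$, which suffices.

The bound on $U_m$ follows from (15) with $\epsilon=1$ and Minkowski's inequality in $L^{p/2}$. $\blacksquare$

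### B.2 Alignment along a Large Excursion

**Lemma 6.** *For every $\eta>0$, as $H\to\infty$,*
$$\sup_m\mathbb P\Big(s_m>H,\ \big\|Q_m-c_0(\log H)\,z^m(z^m)^\top\big\|>\eta\,r_m^2\log H\Big)=o(H^{-\alpha}).$$

*Proof.* **Step 1. A bias-free companion.** Write $u=u_{l-1}$. Let the columns of $O$ be an orthonormal basis of $u^\perp$, chosen as a measurable function of $u$. Put
$$g_l'=\frac{W^lu-r_{l-1}b^l}{\sigma s_{l-1}},\qquad\Omega_l=(g_l,\ g'_l,\ W^lO/\sigma),\qquad W_\circ^l=\sigma g_lu^\top+W^l(I-uu^\top).$$
Given $\mathcal F_{l-1}$, the matrix $\Omega_l$ equals $(W^l,b^l)/\sigma$ times an orthogonal matrix. So the $\Omega_l$ are i.i.d. standard Gaussian matrices. The matrix $D^lW_\circ^l$ is a function of $(\Omega_{l-1},\Omega_l)$, and it maps $u_{l-1}$ to $A_lu_l$. Since $W^lu=\sigma(r_{l-1}g_l+g_l')/s_{l-1}$,
$$\|W^l-W^l_\circ\|\le\sigma(\|g_l\|+\|g'_l\|)/s_{l-1}. \tag{16}$$

**Step 2. A law of large numbers.** Under $\mathbb P^*$, let the $\Omega_l$ be i.i.d. with density $A_l^\alpha$ relative to their original law. Only the law of $g_l$ changes. For $1\le l\le j$, write
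$$G_{l,j}:=\Pi_{l,j}^{-1}D^jW_\circ^j\cdots D^{l+1}W_\circ^{l+1}=u_jw_{l,j}^\top+R_{l,j},\qquad u_j^\top R_{l,j}=0 .$$
Initially $w_{l,l}=u_l$ and $\|R_{l,l}\|_F^2=n-1$, where $\|\cdot\|_F$ is the Frobenius norm. The recursions are
$$w_{l,j}^\top=w_{l,j-1}^\top+A_j^{-1}u_j^\top D^jW^jR_{l,j-1},\qquad R_{l,j}=A_j^{-1}(I-u_ju_j^\top)D^jW^jR_{l,j-1}.$$
Given the past, $W^jR_{l,j-1}$ is centered Gaussian and independent of $g_j$. Dropping the layer index, define
$$\chi=\sigma^2\,\mathbb E^*\big[A^{-2}\|Du\|^2\big],\qquad\psi=\sigma^2\,\mathbb E^*\big[A^{-2}(\|D\|_F^2-\|Du\|^2)\big].$$
Then $\mathbb E^*\|R_{l,j}\|_F^2=(n-1)\psi^{j-l}$. Also, $w_{l,j}$ is a martingale in $j$ whose increments have second moments $(n-1)\chi\psi^{j-l-1}$.

We claim that
$$\psi+(\alpha-1)\chi=1. \tag{17}$$
The integrands depend only on $D$ and on the absolute values of the coordinates of $g$, and these are independent under $\mathbb P$. So we may fix $D\ne0$ and treat $g$ as standard Gaussian. The function $F(g)=\|\sigma Dg\|^\alpha$ has Laplacian
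$$\alpha\sigma^2A^{\alpha-2}\big(\|D\|_F^2+(\alpha-2)\|Du\|^2\big).$$
Because $\alpha>1$, its gradient is absolutely continuous on lines and $A^{\alpha-2}$ is integrable. By Gaussian integration by parts, the Laplacian has mean $\mathbb E\langle g,\nabla F\rangle=\alpha\,\mathbb EF$. Averaging over $D$ proves (17).

Since $\chi>0$, we get $\psi<1$. So $w_{l,j}$ converges geometrically in $L^2(\mathbb P^*)$ to a limit $w_l$, with
$$\mathbb E^*\|w_l\|^2=1+\frac{(n-1)\chi}{1-\psi}=\frac{n+\alpha-2}{\alpha-1}.$$
Moreover, $\mathbb E^*\big\|G_{l,m}G_{l,m}^\top-\|w_l\|^2u_mu_m^\top\big\|\le C\rho^{m-l}$. The vector $w_l$ is a fixed function of $(\Omega_l,\Omega_{l+1},\dots)$. As $k\to\infty$, the ergodic theorem therefore gives, uniformly in $m\ge k$,
$$\frac1k\sum_{l\in\mathcal I,\ m-k<l<m}G_{l,m}G_{l,m}^\top-\mu c_0\,u_mu_m^\top\to0\quad\text{in }L^1(\mathbb P^*). \tag{18}$$

**Step 3. Change of measure.** Call an event *rare* if its probability is $o(H^{-\alpha})$ uniformly in $m$. Fix $\epsilon\in(0,1)$ with $\epsilon c_0<\eta/4$, and put $k=\lfloor(1-\epsilon)\mu^{-1}\log H\rfloor$. Choose $q>\alpha$ with $\log\lambda(q)\le(1+\epsilon)\mu(q-\alpha)$. Since $\|s_k\|_q\le(k+1)\lambda(q)^{k/q}$,
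$$\mathbb P(s_k>H/2)\le C(k+1)^qH^{-\alpha-\epsilon^2(q-\alpha)}=o(H^{-\alpha}).$$
This settles the case $m\le k$.

For $m>k$, put $l_0=m-k$. By (12), outside a rare event, $s_m>H$ implies $r_{l_0}\Pi_{l_0,m}\ge H/2$. Let $E$ be an event determined by $\Omega_{l_0+1},\dots,\Omega_m$. Conditioning on these variables and applying (13) to $r_{l_0}$ gives
$$\mathbb P(E,\ s_m>H)\le CH^{-\alpha}\,\mathbb P^*(E)+o(H^{-\alpha}). \tag{19}$$

**Step 4. The last $k$ layers.** With $\mathbb P^*$-probability tending to one,
$$\max_{l_0\le j\le m}\Pi_{j,m}\le H^{1-\epsilon/2},\qquad\max_{l_0<l\le j\le m}\|G_{l,j}\|\le k^2,\qquad\max_{l_0<j\le m}\frac{\|g_j\|+\|g_j'\|}{A_j}\le k^2 .$$
The first bound follows from the strong law, since $\mathbb E^*\log A=\mu$. The other two follow from union bounds, using second and $\alpha$-th moments respectively. By (19), outside a rare event, these bounds hold on $\{s_m>H\}$ and the left side of (18) is $o(1)$.

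On this event, $r_j\ge r_{l_0}\Pi_{l_0,j}\ge H^{\epsilon/2}/2$ for $l_0\le j\le m$. Hence, for $l_0<l<m$,
$$\frac{r_m}{r_l\Pi_{l,m}}=\prod_{j=l}^{m-1}\frac{s_j}{r_j}=1+O(kH^{-\epsilon}).$$
By (16), each $A_j^{-1}D^jW^j$ is within $\delta_H=2\sigma k^2H^{-\epsilon/2}$ of $A_j^{-1}D^jW^j_\circ$. Expanding the product gives, for large $H$,
$$\|\Pi_{l,m}^{-1}J_{l,m}-G_{l,m}\|\le\sum_{i\ge1}\binom ki\delta_H^i\,k^{2(i+1)}\le2k^5\delta_H .$$
So the terms of $Q_m$ with $l>l_0$ sum to $r_m^2\log H\,\big[(1-\epsilon)c_0u_mu_m^\top+o(1)\big]$.

**Step 5. The earlier layers.** Fix $R>1$. By (15) at level $RH$ and Minkowski's inequality,
$$\Big\|\sum_{l\le l_0}\Gamma_{l,m}^2\,1_{\{s_m\le RH\}}\Big\|_{p/2}\le(RH)^{2-2\alpha/p}\big(C\epsilon\log H+C_{\epsilon,R}\big).$$
Apply Markov's inequality at level $\frac\eta4H^2\log H$, and apply (13) to $\{s_m>RH\}$. The upper limit of $H^\alpha$ times the supremum in the lemma is then at most
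$$CR^{p-\alpha}(\epsilon/\eta)^{p/2}+CR^{-\alpha}.$$
Let $\epsilon\to0$ and then $R\to\infty$. $\blacksquare$

### B.3 Finishing the Proof of Lemma 3

Fix $\vartheta\in(0,1/2)$ such that $p_1:=p-\vartheta(p-1)>\alpha$, and take $\epsilon_0=\vartheta/5$. For a fixed large $\Lambda$, define $H$ by $t=c_0\Lambda^2H^2\log H$. Put
$$L=N\hbar,\qquad\pi_H=LH^{-\alpha},\qquad\tau=\min\{l:s_l>H\}.$$
Then $\log H=o(L)$ and, for large $t$, $L\le H^{\vartheta/2}$. Call an event *negligible* if its probability is $o(\pi_H)$.

**Step 1. The first passage.** By (13), $\mathbb P(\tau\le L)\le C\pi_H$, and $\{L-\sqrt L<\tau\le L\}$ is negligible. Also,
$$\mathbb E[r_\tau^p;\tau\le L]\le\sum_{l\le L}\mathbb E[A_l^ps_{l-1}^p;s_{l-1}\le H]\le CH^p\pi_H. \tag{20}$$
The process $r_l^\alpha-\sum_{j<l}(s_j^\alpha-r_j^\alpha)$ is a martingale. Optional stopping, uniform integrability and $\pi_H\to0$ give
$$\mathbb Er_{\tau\wedge L}^\alpha=\sum_{j<L}\mathbb E[s_j^\alpha-r_j^\alpha;\tau>j]=(c_1+o(1))L .$$
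By (13), $\mathbb E[r_L^\alpha;\tau>L]\le C\log H=o(L)$. Therefore
$$\mathbb E[r_\tau^\alpha;\tau\le L]=(c_1+o(1))L. \tag{21}$$

Write $T=T[0,N]$. Let $T_a$, $T_b$ and $T_c$ be obtained from (1) by keeping only the pairs $(l,m)$ with $m<\tau$, with $l<\tau\le m$, and with $l\ge\tau$, respectively. Since $\sqrt T$ is a Euclidean norm,
$$|\sqrt T-\sqrt{T_b}|\le\sqrt{T_a}+\sqrt{T_c}.$$
If $\tau>L$, then $T_b=T_c=0$.

**Step 2. Before the passage.** Hölder's inequality gives
$$\sqrt{T_a}\le\sqrt n\sum_{m\le L}U_m1_{\{s_m\le H\}}\le\sqrt n\,\Sigma^{1/p}Z^{1-1/p},$$
where
$$\Sigma=\sum_{m\le L}U_m^p(H/s_m)^{\vartheta(p-1)}1_{\{s_m\le H\}},\qquad Z=\sum_{m\le L}(s_m/H)^\vartheta1_{\{s_m\le H\}} .$$
Apply Lemma 5 on dyadic ranges of $s_m$. Since $p_1>\alpha$, this gives $\mathbb E\Sigma\le CH^p(\log H)^{p/2}\pi_H$.

To bound $Z$, put $f_q(s)=(s/H)^q1_{\{\sqrt H<s\le H\}}$ and $Z'=\sum_{m\le L}f_\vartheta(s_m)$. Then $Z\le1+Z'$. For $\vartheta\le q<\alpha$, (12) gives, on $\{s_m>\sqrt H\}$,
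$$\sum_{m'=m}^L\mathbb E[f_q(s_{m'})\mid\mathcal F_m]\le CH^{-q}(s_m^q+L)\le C(s_m/H)^q .$$
Expand $(Z')^k$ over ordered $k$-tuples of layers and sum out the last index repeatedly. Each summation turns the current exponent $q$ into $\min(q,\alpha-\vartheta/2)+\vartheta$. For all large $k$, we arrive at
$$\mathbb E(Z')^k\le C_k\sum_{m\le L}\mathbb Ef_{\alpha+\vartheta/2}(s_m)\le C_k\pi_H .$$
Take $k\ge p_1/\vartheta$ and split according to whether $Z>y^\vartheta$. For $y\ge2^{1/\vartheta}$, Markov's inequality gives
$$\mathbb P\big(\sqrt{T_a}>yH\sqrt{\log H}\big)\le Cy^{-p_1}\pi_H. \tag{22}$$

**Step 3. After the passage.** We have $\sqrt{T_c}\le\sqrt n\sum_{\tau\le l<m\le L}r_l\|J_{l,m}\|$. Since $\lambda(1)<1$, Lemma 2 and (12) give $\mathbb E[\sqrt{T_c}\mid\mathcal F_\tau]\le C(r_\tau+L)$ on $\{\tau\le L\}$. By (20) and Hölder's inequality, $\mathbb E\sqrt{T_c}\le CH\pi_H$. So $\{\sqrt{T_c}>H\sqrt{\log H}\}$ is negligible.

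**Step 4. Across the passage.** On $\{\tau\le L\}$,
$$T_b=\delta^\top Q_\tau\delta,\qquad\delta=\sum_{m\in\mathcal R,\ \tau\le m\le L}J_{\tau,m}^\top\mathbf 1,\qquad\mathbb E[\|\delta\|\mid\mathcal F_\tau]\le C .$$
Apply Lemma 6 with a union bound over $m\le L$. The event $\{\tau\le L,\ \|\delta\|^2>1/\eta\}$ has probability at most $C\sqrt\eta\,\pi_H$, and $\eta$ is arbitrary. So outside a negligible event,
$$\big|T_b-c_0(\log H)\,r_\tau^2\langle\delta,u_\tau\rangle^2\big|\le r_\tau^2\log H .$$

Next, $z^m=J_{\tau,m}z^\tau+\sum_{\tau<j\le m}J_{j,m}D^jb^j$ and $0\le r_m-\Pi_{\tau,m}r_\tau\le s_{\tau,m}$. Together with Lemma 2, these give
$$\mathbb E\big[\|J_{\tau,m}u_\tau-\Pi_{\tau,m}u_m\|\ \big|\ \mathcal F_\tau\big]\le\min\{C/H,\ 2\lambda(1)^{m-\tau}\}.$$
Sum over $m>\tau$. On $\{\tau\le L-\sqrt L\}$, the terms of $Y_\tau$ with $m>L$ have total conditional $L^1$ norm $o(1)$. The possible term $m=\tau$ of $\delta$ has norm $\sqrt n$. So on $\{\tau\le L\}$, outside a negligible event, $|\langle\delta,u_\tau\rangle-Y_\tau|\le\sqrt n+1$.

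**Step 5. Conclusion.** Put $X=r_\tau|Y_\tau|1_{\{\tau\le L\}}$. Steps 2–4 show that, outside a negligible event,
$$\big|\sqrt{T/\log H}-\sqrt{c_0}\,X\big|\le\mathcal E:=\sqrt{T_a/\log H}+H+Cr_\tau1_{\{\tau\le L\}}.$$
By (20) and (22), $\mathbb P(\mathcal E>yH)\le Cy^{-p_1}\pi_H$ for large $y$. Take $y=\Lambda^\iota$ with $\alpha/p_1<\iota<1$. As $\Lambda\to\infty$, we then have $y=o(\Lambda)$ and $y^{-p_1}=o(\Lambda^{-\alpha})$.

Given $\mathcal F_\tau$, the variable $Y_\tau$ has one of the $\hbar$ laws in (14). By (20), the event $\{r_\tau>\sqrt\Lambda H\}$ contributes at most $C\Lambda^{(\alpha-p)/2}L$ to (21). Use (14) off this event, and the bound $\mathbb P(|Y_l|>y)\le Cy^{-\alpha}$ on it. Then (21) yields
$$\lim_{\Lambda\to\infty}\limsup_{t\to\infty}\Big|\frac{\mathbb P(X>\Lambda H)}{\Lambda^{-\alpha}\pi_H}-\frac{c_1c_2}{\alpha\mu\hbar}\Big|=0 .$$
The same argument applies at the levels $(\Lambda\pm y/\sqrt{c_0})H$. So the bound on $\mathcal E$ allows us to replace $\mathbb P(X>\Lambda H)$ by $\mathbb P(T>t)$. Finally, for every fixed $\Lambda$,
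$$\Lambda^{-\alpha}\pi_H\sim N\hbar\,(c_0/2)^\nu(\log t/t)^\nu .$$
This gives the constant (2). All estimates were uniform over the stated range of $N$. $\blacksquare$

## C Proof of Lemma 4

Write $T=T_K(x,x)$ and $L=K\hbar$, and suppose that $T/\gamma_K\to1$ in probability. Along the trajectory of $x$, define $Q_m=\sum_{l\in\mathcal I,\,l<m}\|z^l\|^2J_{l,m}J_{l,m}^\top$. If $v$ is a top unit eigenvector of $Q_m$, then
$$\|Q_{m+\hbar}\|\ge\|Q_m\|\,\|J_{m,m+\hbar}v\|^2. \tag{23}$$
By Lemma 2, the last factor has the law of $\Pi_{0,\hbar}^2$ given $\mathcal F_m$. Fix $\epsilon>0$, put $y=\epsilon\gamma_K$, and let $\tau$ be the first $m\in\mathcal R$ with $\|Q_m\|>y$.

**Step 1. Concentration forces $\mathbb P(\tau\le L)\to0$.** Let $m\in\mathcal R\cap[2,L]$ be a random layer with $\{m=l\}\in\mathcal F_{l-1}$ for every $l$. We use the rescaling symmetry of rectifier networks [13]. Fix a neuron $i$ and a number $\Lambda>1$. Multiply row $i$ of $(W^m,b^m)$ by $\Lambda$, and divide column $i$ of $W^{m+1}$ by $\Lambda$.

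For $l<m$, this leaves $z^l$ unchanged, and it leaves $J_{l,m'}$ unchanged for $m'\ne m$. So $\Delta_l$ changes by exactly $(\Lambda-1)J_{l,m}^\top e_i$. The modified kernel $T'$ therefore satisfies
$$(\Lambda-1)\sqrt{(Q_m)_{ii}}\le\sqrt T+\sqrt{T'} .$$

The modification is an invertible linear map of two Gaussian layers, and it does not affect the choice of $m$. The modified parameters thus have a density relative to the original ones. This density is a fixed function of layers $m$ and $m+1$, so its law does not depend on $K$. It follows that $T'/\gamma_K\to1$ in probability too. Hence $(\Lambda-1)^2(Q_m)_{ii}\le8\gamma_K$ with probability tending to one. Since $\Lambda$ and $i$ are arbitrary, $\|Q_m\|/\gamma_K\to0$ in probability.

Taking $m=L$ gives $\mathbb P(\tau=L)\to0$. Taking $m=\min(\tau+\hbar,L)$ and using (23) gives
$$\mathbb P(\tau<L)\,\mathbb P(\Pi_{0,\hbar}\ge1)\le\mathbb P(\|Q_m\|>y)\to0 .$$

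**Step 2. On $\{\tau>L\}$ the kernel is small.** Put $\theta=1/2$ if $\lambda(1)>1$, and $\theta=2/3$ if $\lambda(1)=1$. In both cases $\lambda(2\theta)>1$. Choose $R\ge1$ such that $\lambda_R:=\mathbb E(\Pi_{0,\hbar}^2\wedge R)^\theta>1$, and put $F_m=(\|Q_m\|\wedge Ry)^\theta$.

By (23), $\mathbb E[F_{m+\hbar}\mid\mathcal F_m]\ge\lambda_RF_m$ on $\{m<\tau\}$. Summing these increments and using $F_m\le(Ry)^\theta$ gives
$$\mathbb E\sum_{m\in\mathcal R,\ m<\tau}\|Q_m\|^\theta\le\frac{(Ry)^\theta}{\lambda_R-1}. \tag{24}$$
With $m,m'$ ranging over $\mathcal R\cap[1,L]$, formula (1) implies both
$$\sqrt T\le\sqrt n\sum_m\|Q_m\|^{1/2}\qquad\text{and}\qquad T\le2n\sum_{m\le m'}\|Q_m\|\,\|J_{m,m'}\| .$$
Use the first bound if $\theta=1/2$. If $\theta=2/3$, use the second, together with subadditivity of $t^\theta$, Lemma 2 and $\lambda(2/3)<1$. In either case (24) gives
$$\mathbb E[T^\theta;\tau>L]\le C(\epsilon\gamma_K)^\theta,$$
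with $C$ independent of $\epsilon$ and $K$. By Step 1 and $T/\gamma_K\to1$, we conclude that $1\le C\epsilon^\theta$. This is false for small $\epsilon$. $\blacksquare$
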